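\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\sX{\mathsf{X}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\cF{\mathcal{F}}
\def\d{{\mathrm d}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\Var{\mathrm{Var}}
\def\ave#1{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Non-Convex Learning with a Uniform Spectral Gap:\\ A Hidden Convexity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantees of \citet{RRT} for Stochastic Gradient Langevin Dynamics depend on the uniform spectral gap, the smallest Poincar\'e gap of the Gibbs measure over all datasets. Their general estimate of this gap is exponentially small, and they asked for settings in which it is much larger.

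For prediction with squared loss and weight decay, we determine all models whose uniform gap does not decay exponentially in the inverse temperature. They are exactly the reparametrizations, with connected fibers, of linear models with a convex regularizer. The number of features is at most the number $d$ of parameters. The same condition characterizes the models whose empirical risk has no spurious valleys on any dataset. No architecture is assumed.

We also prove nonasymptotic versions. A bounded model that is not close to a linear one has an exponentially small gap on typical samples of polynomial size from some distribution. At any temperature and in any dimension, a polynomial uniform gap implies that a kernel method, whose kernel does not depend on the labels, predicts almost as well as the Gibbs algorithm. The main tool is a linearization of the loss, one input at a time, at a cost that is logarithmic in the gap.
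\end{abstract}

\section{Introduction and informal summary of results}

Consider a predictor $h(w,x)$ with weights $w\in\Reals^d$ and input $x$ in a measurable space $\sX$. We fit it to a dataset $\bz=((x_1,y_1),\ldots,(x_n,y_n))$ through the regularized empirical risk
\begin{align}\label{eq:risk}
F_\bz(w) := \frac{1}{2n}\sum_{i=1}^n \big(h(w,x_i)-y_i\big)^2+\frac{\gamma}{2}\|w\|^2 ,
\end{align}
where $\gamma>0$ is the weight decay. With a small step size, Stochastic Gradient Langevin Dynamics (SGLD) at inverse temperature $\beta$ samples approximately from the Gibbs measure $\pi_\bz(\d w)\propto e^{-\beta F_\bz(w)}\d w$. The time it needs is controlled by the spectral gap
\begin{align*}
\lambda_\bz := \inf_\psi \frac{\int\|\nabla\psi\|^2\,\d\pi_\bz}{\Var_{\pi_\bz}(\psi)},
\end{align*}
where $\psi$ ranges over nonconstant, bounded, locally Lipschitz functions. For labels in $[-Y,Y]$, the \emph{uniform spectral gap} is
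\begin{align*}
\lambda_*=\lambda_*(\beta,\gamma,n,Y):=\inf\big\{\lambda_\bz:\ \bz\in(\sX\times[-Y,Y])^n\big\}.
\end{align*}

\citet{RRT} proved, for smooth dissipative losses, that SGLD attains excess population risk of order
\begin{align}\label{eq:RRT}
\eps+\frac{(\beta+d)^2}{\lambda_* n}+\frac{d\log(\beta+1)}{\beta}
\end{align}
with a number of gradient evaluations polynomial in $\beta$, $d$, $1/\lambda_*$ and $1/\eps$. Their general upper bound on $1/\lambda_*$ is exponential in $\beta+d$, and they close by asking for settings where $1/\lambda_*$ is small. The last term of \eqref{eq:RRT} requires $\beta\gg d$. A polynomial guarantee therefore needs a gap that is not exponentially small in $\beta$.

The hope behind this question is that a spectral gap is a much weaker requirement than convexity. For a single objective, it is. We show that the difference disappears when the gap is required on all datasets. Informally, our results are as follows.
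\begin{enumerate}
\item The uniform gap is subexponential in $\beta$, for all $\gamma,n,Y$, if and only if
\begin{align*}
h(w,x)=h(0,x)+\ave{\theta(w),\Phi(x)}
\end{align*}
with at most $d$ fixed features $\Phi$, weight decay induces a convex penalty on the coefficient vector $\theta$, and the fibers of $\theta$ are connected in every ball about the origin. In that case $1/\lambda_*=O(\beta^{2d})$.
\item If a bounded model cannot be approximated within $\eps$ by fewer than $2d$ features, then $\lambda_\bz\le e^{-\beta/{\rm Poly}(d,1/\eps)}$ for typical samples from some distribution. This holds once $\beta$, $n$ and $Y$ exceed a polynomial threshold.
\item Both convexity and linearity have counterparts that hold at every temperature and do not involve $d$. In particular, when the stability term $\beta^2/(\lambda_* n)$ of \eqref{eq:RRT} is small, a kernel method with the same sample size predicts almost as well as the Gibbs algorithm.
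\end{enumerate}
Thus, for the objectives \eqref{eq:risk}, a distribution-free analysis based on a spectral gap cannot account for feature learning. The first result is also a statement about optimization alone: a model has no spurious valleys on any dataset exactly when one data-independent change of variables makes all its training problems convex and has connected fibers.

\subsection{Method of analysis: an overview}

Varying the labels alone cannot prove convexity. If the predictions on two inputs trace out a circle, then the squared distance to any label vector has connected sublevel sets. However, if one input is repeated more often than the other, the level sets of the loss become ellipses, and two separate minima appear. Our argument uses this freedom to reweight the inputs.

Take $m$ inputs, each repeated $k$ times. For one of the inputs, replace the loss on $k-1$ of its copies by the tangent line at a point $s$. The result is again an empirical risk, with one altered label, so its gap is at least $\lambda_*$. Choose $s$ to be a median of the prediction under the new Gibbs measure. The Poincar\'e inequality forces a neighborhood of a median to have mass of order at least $\lambda_*/\beta$, and on that neighborhood the loss nearly equals its tangent. Hence the free energy changes by about $\beta^{-1}\log(\beta/\lambda_*)$ at most.

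After $m$ such steps the loss is almost linear, and under a linear loss an average of predictors does no better than the best single one. It follows that the convex relaxation of the original problem is tight, up to an error $m\beta^{-1}\log(\beta/\lambda_*)+1/k$. Finally, a convex set that is a Lipschitz image of $\Reals^d$ lies in an affine space of dimension $d$. A volume comparison makes this step quantitative.

The comparison with kernel methods uses a different argument. A labeling that is nearly orthogonal to the tangent features leaves the Gibbs measure nearly stationary. With a spectral gap, it leaves the measure nearly unchanged, so no predictor of moderate cost can correlate with that labeling. Duality turns this into an approximation theorem.

\subsection{Related work}

Poincar\'e and log-Sobolev inequalities are now the usual hypotheses in the analysis of Langevin algorithms \citep{VW19,Chewi22}. Several time-independent generalization bounds use such constants, or related contraction rates, uniformly over datasets \citep{LLQ20,FR21,FF23}. Good constants are known under additional structure on the data or the landscape \citep{MR20,LE23,GHS25}. For neural networks, \citet{KJM25} prove a Poincar\'e inequality at depth two under sufficient regularization, and \citet{TJB26} bound the constant for a fixed dataset as the width grows. \citet{Tsipory26} avoid global functional inequalities because of their dependence on $\beta$. These works give sufficient conditions or alternatives. We know of no earlier characterization of the models that have a uniform gap.

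The link between the low-temperature gap and energy barriers is due to \citet{HKS89}. We use it in an elementary form and claim no novelty for it. Bad local minima have been constructed for many specific architectures \citep{AHW95,YSJ19}, and convexity in function space is a known reason for their absence \citep{HV17}. Three works are closest to our characterization. \citet{VBB19} relate spurious valleys of one-hidden-layer networks to the dimension of the span of their neurons. \citet{PRV21} show that networks of fixed size form a non-convex set, using a dimension count that we also use. \citet{Christof21} proves non-uniqueness, instability and spurious minima for a class of conic approximation schemes, drawing on the theory of sets with unique nearest points \citep{Motzkin35}. Non-uniqueness alone does not create a barrier, as the circle shows; sets of this kind were studied by \citet{Banchoff70}. The zero-temperature form of our one-step lemma is a connectedness argument of the type found in topological minimax theorems \citep{Ricceri93}. Its finite-temperature form and its iteration within the family of empirical risks are, to our knowledge, new.

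\citet{MKAS21} showed that successful gradient training implies a \emph{weak} advantage for a tangent kernel in certain settings. Under a uniform gap we obtain nearly full accuracy. The $L^1$ duality behind this is familiar from lower bounds for agnostic statistical query learning \citep{DFTWW15}. The use of parities against single neurons follows \citet{KKMS08}; see also \citet{YS19}.

\section{The main results}

We assume throughout that $h$ is measurable and satisfies the first condition below. The other three are imposed only where stated. Gradients are taken in $w$ and exist almost everywhere.
\begin{enumerate}[label={\bf (A.\arabic*)}]
\item On each bounded set of weights, $h(\cdot,x)$ is bounded and Lipschitz, uniformly in $x$.
\item For all $\gamma,Y>0$ there are $a,b>0$ such that $\ave{w,\nabla F_\bz(w)}\ge a\|w\|^2-b$ for every dataset with labels in $[-Y,Y]$.
\item We have $|h|\le1$ and $\|\nabla h(w,x)\|\le L(1+\|w\|)^\nu$ for some $L\ge1$ and $\nu\ge0$.
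\item There is a \emph{blank input} $x_0\in\sX$ with $h(\cdot,x_0)\equiv0$.
\end{enumerate}
Condition {\bf (A.2)} is the dissipativity assumption of \citet{RRT}. It holds for bounded Lipschitz models, and for positively homogeneous models such as ReLU networks without biases.

\begin{definition}\label{def:hc}
The model $h$ is \emph{hidden convex} if there are $q\le d$, a map $\Phi:\sX\to\Reals^q$ and a continuous map $\theta:\Reals^d\to\Reals^q$ such that:
\begin{enumerate}[label={\rm (H.\arabic*)}]
\item $h(w,x)=h(0,x)+\ave{\theta(w),\Phi(x)}$ for all $w$ and $x$;
\item the function $\Omega(v):=\min\{\frac12\|w\|^2:\theta(w)=v\}$, with $\min\emptyset=+\infty$, is convex on $\Reals^q$;
\item every set $\{w:\theta(w)=v,\ \|w\|\le t\}$ is connected or empty.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that {\bf (A.1)} and {\bf (A.2)} hold. The following are equivalent.
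\begin{enumerate}[label={\rm (\roman*)}]
\item For all $\gamma,n,Y$, we have $\liminf_{\beta\to\infty}\beta^{-1}\log(1/\lambda_*)\le0$.
\item For all $\gamma,Y$ there is $C<\infty$ such that $1/\lambda_*\le C\beta^{2d}$ for all $n$ and all $\beta\ge1$.
\item For all $\gamma$ and all datasets $\bz$, every nonempty sublevel set of $F_\bz$ is connected.
\item The model $h$ is hidden convex.
\end{enumerate}
\end{theorem}

For homogeneous models, the same conclusion holds with binary labels and, for example, the logistic loss.

\begin{corollary}\label{cor:binary}
Suppose that $h(sw,x)=s^\nu h(w,x)$ for some $\nu>0$ and all $s>0$. Let $\ell\ge0$ be convex and $C^2$, with $\ell'(0)\ne0$ and $\ell''(0)>0$. Then Theorem~\ref{thm:main} remains true when the labels are restricted to $\pm1$ and the squared loss is replaced by $\ell(y\,h(w,x))$.
\end{corollary}

The next theorem is nonasymptotic. It concerns a single value of $\gamma$, and it applies to typical samples. Call the model \emph{$(\eps,\varrho)$-nonlinear} if no linear space of functions on $\sX$ of dimension less than $2d$ approximates all of the functions $h(w,\cdot)-h(0,\cdot)$, $\|w\|\le\varrho$, within $\eps$ in the supremum norm.

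\begin{theorem}\label{thm:nonlinear}
Suppose that {\bf (A.3)} and {\bf (A.4)} hold and that $h$ is $(\eps,\varrho)$-nonlinear. Fix $\gamma>0$, and put
$M:=\max\{2,d,L,\varrho,1/\eps,\gamma,1/\gamma\}$.
There are a constant $C$ depending only on $\nu$ and a distribution $P$ on $\sX\times[-M^C,M^C]$ such that, for each $n\ge M^C$, a sample $\bZ\sim P^{\otimes n}$ satisfies, with probability at least $0.99$,
\begin{align*}
\lambda_\bZ\le\exp\big(-\beta/M^C\big)\qquad\text{for all }\beta\ge M^C .
\end{align*}
\end{theorem}

The last two theorems allow $d$ to be arbitrarily large compared with $\beta$. For inputs $x_1,\ldots,x_m$, write
\begin{align*}
g(w):=\big(h(w,x_j)\big)_{j\le m},\qquad \ave{u,v}_m:=\frac1m\sum_{j=1}^m u_jv_j,\qquad \|v\|_m^2:=\ave{v,v}_m .
\end{align*}
For a probability measure $\rho$ on $\Reals^d$, put $g_\rho:=\int g\,\d\rho$ and $V_\rho:=\int\|g-g_\rho\|_m^2\,\d\rho$. Let $D(\cdot\|\cdot)$ denote relative entropy, let $\pi_{\rm pr}:=N(0,(\beta\gamma)^{-1}I_d)$, and define
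\begin{align*}
\Psi_\alpha(y):=\inf_\rho\Big\{\frac12\|g_\rho-y\|_m^2+\frac\alpha2V_\rho+\frac1\beta D(\rho\|\pi_{\rm pr})\Big\}.
\end{align*}
Then $\Psi_1$ is the Gibbs free energy, and its infimum is attained at the Gibbs measure. The convex function $\Psi_0$ is its relaxation, in which an ensemble pays only for its mean prediction.

\begin{theorem}\label{thm:free}
Suppose that {\bf (A.3)} holds with $\nu=0$ and that {\bf (A.4)} holds. For all $\beta>0$, all inputs $x_1,\ldots,x_m$, all $y\in[-1,1]^m$ and all integers $k\ge2$,
\begin{align*}
0\le\Psi_1(y)-\Psi_{1/k}(y)\le\frac m\beta\left(1+\log\Big(1+\frac{\beta L^2}{\lambda_*}\Big)\right),\qquad\lambda_*=\lambda_*(\beta,\gamma,km,2k).
\end{align*}
\end{theorem}

For example, take $k=2$ and let $\rho$ be the Gibbs measure. Then $V_\rho$ is at most four times the right-hand side. A direct use of the Poincar\'e inequality would give $L^2/\lambda_*$, so uniformity over datasets improves the dependence on the gap exponentially.

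Finally, fix a distribution $P_X$ on $\sX$, and write $\ave{\cdot,\cdot}_{P_X}$ and $\|\cdot\|_1$ for the $L^2(P_X)$ inner product and the $L^1(P_X)$ norm. Let $\pi_0$ be the population Gibbs measure when all labels are zero, and let $K$ be its tangent kernel:
\begin{align*}
\pi_0(\d w)\propto e^{-\frac\beta2\left(\E h(w,X)^2+\gamma\|w\|^2\right)}\d w,\qquad
K(x,x'):=\int\ave{\nabla h(w,x),\nabla h(w,x')}\,\pi_0(\d w).
\end{align*}
Write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space of $K$. Put $L_0^2:=\sup_xK(x,x)$, $h_\rho:=\int h(w,\cdot)\rho(\d w)$ and $h_0:=h_{\pi_0}$.

\begin{theorem}\label{thm:kernel}
Suppose that {\bf (A.3)} holds and that $Y\ge1$. Let $\lambda_*=\lambda_*(\beta,\gamma,n,Y)$ and $\sigma:=\beta^2L_0^2/(\lambda_*n)$. For every probability measure $\rho$ on $\Reals^d$ there is a function $u$ such that
\begin{align*}
Y\|h_\rho-h_0-u\|_1+\frac{\lambda_*}{24Y\beta^2}\|u\|_K^2\le\frac{D(\rho\|\pi_0)+2}{\beta}+24Y^3\sigma .
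\end{align*}
\end{theorem}

The \emph{Gibbs algorithm} outputs a draw from $\pi_\bZ$. The \emph{risk} of a predictor is half its mean squared error on a fresh example.

\begin{corollary}\label{cor:kernel}
In the setting of Theorem~\ref{thm:kernel}, let $\beta\ge1$.
\begin{enumerate}[label={\rm (\alph*)}]
\item Suppose that $\sigma\le Y^{-3}$. Then there is a convex kernel estimator, with kernel $K$ and offset $h_0$, with the following property. For every distribution on $\sX\times[-1,1]$ with marginal $P_X$, its expected risk from $n$ samples exceeds that of the Gibbs algorithm by at most $200/Y$.
\item Let $P_X$ be uniform on $\{\pm1\}^p$, with $p\ge20$, and let $Y=48p$. Suppose that the Gibbs algorithm learns each neuron $\1\{\sum_{i\in S}x_i\le t\}$ from $n$ samples with expected $L^1$ error at most $1/(4p)$. Then, for an absolute constant $c>0$,
\begin{align*}
\frac1{\lambda_*}\ge\frac{c\,\min\{n,2^p\}}{p^3\beta^2L_0^2}.
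\end{align*}
\end{enumerate}
\end{corollary}

In part (b), the architecture and the number of parameters are arbitrary. The quantity $\sigma$, which corresponds to the second term of \eqref{eq:RRT}, stays above $c/p^3$ until $n$ reaches $2^p$.

\section{Proofs of the main results}

\subsection{A high-level overview}

For a continuous coercive function $G:\Reals^d\to\Reals$, let $H_G(u,v)$ be the infimum, over continuous paths from $u$ to $v$, of the maximum of $G$ along the path. Define the \emph{barrier}
\begin{align*}
\Delta(G):=\sup_{u,v}\big\{H_G(u,v)-G(u)\vee G(v)\big\}.
\end{align*}
Let $\Delta_0(G)\le\Delta(G)$ be the same supremum restricted to global minimizers $u,v$. The proofs have four steps.
\begin{enumerate}
\item We relate barriers to spectral gaps (Section~\ref{ssec:lemmas}).
\item We bound the error of the convex relaxation by a sum of $m$ barriers, or of $m$ logarithms of gaps (Section~\ref{ssec:linearize}). This is the main step, and it proves Theorem~\ref{thm:free}.
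\item We pass from convexity to linearity, first exactly (Section~\ref{ssec:exact}) and then quantitatively (Section~\ref{ssec:volume}).
\item We prove the comparison with kernel methods (Section~\ref{ssec:kernel}).
\end{enumerate}

\subsection{Technical lemmas}\label{ssec:lemmas}

The following lemmas are proved in Appendix~\ref{app:lemmas}. The last two are versions of the estimates of \citet{HKS89}.

\begin{lemma}[barriers and sublevel sets]\label{lm:connected}
Let $G$ be continuous and coercive. Then $\Delta(G)=0$ if and only if every nonempty set $\{G\le t\}$ is connected.
\end{lemma}

\begin{lemma}[a barrier makes the gap small]\label{lm:barrier}
Let $\Delta>0$, and suppose that two points of $\{F_\bz\le t\}$ lie in different components of $\{F_\bz<t+\Delta\}$. Put $r:=\sqrt{2(t+\Delta)/\gamma}$, and let $\Lambda\ge1$ be a Lipschitz constant of $F_\bz$ on the ball of radius $r+1$. Then, for $\beta\ge1\vee(2/\Delta)$,
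\begin{align*}
\lambda_\bz\le2e^2(\beta\Lambda)^{d+2}r^d\,e^{-\beta\Delta}.
\end{align*}
\end{lemma}

\begin{lemma}[without barriers the gap is polynomial]\label{lm:paths}
Assume {\bf (A.1)} and {\bf (A.2)}, and fix $\gamma,Y$. There is $C<\infty$ such that $1/\lambda_\bz\le C\beta^{2d}$ for all $\beta\ge1$ and all datasets $\bz$ with labels in $[-Y,Y]$ and $\Delta(F_\bz)=0$.
\end{lemma}

\subsection{Linearizing the loss}\label{ssec:linearize}

Write $\cF(G):=-\beta^{-1}\log\int e^{-\beta G(w)}\d w$, and let $\lambda(G)$ be the spectral gap of the probability measure proportional to $e^{-\beta G}$.

\begin{lemma}[one step]\label{lm:step}
Let $f,Q:\Reals^d\to\Reals$ be continuous, with $Q\ge\frac\gamma2\|w\|^2+cf^2-c'$ for some $c,c'>0$. Let $\varphi(t)=\frac\kappa2(t-y)^2$, where $\kappa>0$. Let $T_s$ be the tangent line of $\varphi$ at $s$, and put $Q_s:=Q+T_s\circ f$.
\begin{enumerate}[label={\rm (\alph*)}]
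\item There is $s$ in the range of $f$ such that
\begin{align*}
\min(Q+\varphi\circ f)\le\min Q_s+\Delta_0(Q_s).
\end{align*}
\item If $f$ is $L$-Lipschitz and $|f|\le1$, there is $s\in[-1,1]$ such that
\begin{align*}
\cF(Q+\varphi\circ f)\le\cF(Q_s)+\frac1\beta\left(1+\log\Big(1+\frac{\beta\kappa L^2}{\lambda(Q_s)}\Big)\right).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the identity
\begin{align}\label{eq:tangent}
Q+\varphi\circ f=Q_s+\frac\kappa2(f-s)^2 .
\end{align}

(a) Let $S_+$ be the set of $s$ for which some minimizer $w$ of $Q_s$ has $f(w)\ge s$. Define $S_-$ with the opposite inequality. These sets cover $\Reals$. They are closed, because the minimizers stay bounded when $s$ does, and a limit of minimizers is a minimizer.

If $w$ minimizes $Q_s$ and $w'$ minimizes $Q_{s'}$, then adding the two optimality inequalities gives $(s-s')(f(w)-f(w'))\le0$. Taking $s'=0$, we see that all large $s$ belong to $S_-$ and all very negative $s$ belong to $S_+$. Since $\Reals$ is connected, some $s$ lies in both sets. For this $s$ there are minimizers $u,v$ of $Q_s$ with $f(u)\le s\le f(v)$. Every path from $u$ to $v$ contains a point where $f=s$, and there $Q+\varphi\circ f=Q_s$ by \eqref{eq:tangent}. Thus $\min(Q+\varphi\circ f)\le H_{Q_s}(u,v)$, which proves (a).

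(b) Let $\mu_s\propto e^{-\beta Q_s}$, and let $\chi_s$ be the function $\sqrt{\beta\kappa}\,(f-s)$ clipped to $[-1,1]$. The integral $\int\chi_s\,\d\mu_s$ is continuous in $s$. It is nonnegative at $s=-1$ and nonpositive at $s=1$, so we may choose $s$ at which it vanishes. Let $\omega:=\mu_s(\beta\kappa(f-s)^2\le1)$. Outside this event, $|\chi_s|=1$ and $\nabla\chi_s=0$. The Poincar\'e inequality gives
\begin{align*}
1-\omega\le\int\chi_s^2\,\d\mu_s\le\frac{\beta\kappa L^2}{\lambda(Q_s)}\,\omega ,
\end{align*}
that is, $1/\omega\le1+\beta\kappa L^2/\lambda(Q_s)$. By \eqref{eq:tangent},
\begin{align*}
\cF(Q+\varphi\circ f)-\cF(Q_s)=-\frac1\beta\log\int e^{-\beta\kappa(f-s)^2/2}\,\d\mu_s\le\frac1\beta\Big(\frac12+\log\frac1\omega\Big).
\end{align*}
This proves (b).
\end{proof}

We now iterate. Fix inputs $x_1,\ldots,x_m$, labels $y\in\Reals^m$ and an integer $k\ge2$. Put $n:=km$ and $\varphi_j(t):=\frac{k-1}{2n}(t-y_j)^2$. Given numbers $s_1,\ldots,s_m$, let $T_j$ be the tangent line of $\varphi_j$ at $s_j$. For $0\le i\le m$, define
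\begin{align}\label{eq:Gi}
G_i(w):=\frac\gamma2\|w\|^2+\frac1{2k}\|g(w)-y\|_m^2+\sum_{j\le i}T_j(g_j(w))+\sum_{j>i}\varphi_j(g_j(w)).
\end{align}
In particular, $G_0=\frac12\|g-y\|_m^2+\frac\gamma2\|w\|^2$. We need two properties of these functions.

First, \emph{each $G_i$ is an empirical risk, up to an additive constant}. Indeed,
\begin{align}\label{eq:newlabel}
\frac1{2n}(t-y_j)^2+T_j(t)=\frac1{2n}(t-y_j')^2+{\rm const},\qquad y_j':=ky_j-(k-1)s_j .
\end{align}
So $G_i$ corresponds to one copy of $(x_j,y_j')$ for each $j\le i$ and $k$ copies of $(x_j,y_j)$ for each $j>i$. This list has some length $n'\le n$. Under {\bf (A.4)} we pad it with copies of $(x_0,0)$ and obtain a dataset of size $n$. Without {\bf (A.4)}, $G_i$ is, up to a constant, $n'/n$ times the empirical risk of the list with weight decay $\gamma n/n'$.

Second, the $T_j$ are affine and $T_j\le\varphi_j$. Hence, for every probability measure $\rho$ with $g\in L^2(\rho)$,
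\begin{align}\label{eq:average}
\int\Big(G_m-\frac\gamma2\|w\|^2\Big)\d\rho=\frac{\|g_\rho-y\|_m^2+V_\rho}{2k}+\sum_jT_j(g_{\rho,j})\le\frac12\|g_\rho-y\|_m^2+\frac{V_\rho}{2k}.
\end{align}

\begin{proposition}\label{prop:relax}
There are numbers $s_j$ in the range of $g_j$ such that, for every finitely supported probability measure $\rho$,
\begin{align*}
\min G_0\le\frac12\|g_\rho-y\|_m^2+\frac\gamma2\int\|w\|^2\d\rho+\frac{V_\rho}{2k}+\sum_{i=1}^m\Delta_0(G_i).
\end{align*}
\end{proposition}

\begin{proof}
Having chosen $s_1,\ldots,s_{i-1}$, apply Lemma~\ref{lm:step}(a) with $f=g_i$, $\varphi=\varphi_i$ and $Q=G_{i-1}-\varphi_i\circ g_i$. The growth hypothesis holds because of the term $\frac1{2k}\|g-y\|_m^2$ in \eqref{eq:Gi}. We obtain $s_i$ such that $\min G_{i-1}\le\min G_i+\Delta_0(G_i)$. Now sum over $i$, bound $\min G_m$ by $\int G_m\,\d\rho$, and use \eqref{eq:average}.
\end{proof}

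\begin{proof}[Proof of Theorem~\ref{thm:free}]
The first inequality is immediate. For the second, choose $s_1,\ldots,s_m\in[-1,1]$ in the same way, using Lemma~\ref{lm:step}(b) with $\kappa=(k-1)/n\le1$. By \eqref{eq:newlabel}, all labels lie in $[-2k,2k]$, so $\lambda(G_i)\ge\lambda_*$. Therefore
\begin{align*}
\cF(G_0)\le\cF(G_m)+\frac m\beta\left(1+\log\Big(1+\frac{\beta L^2}{\lambda_*}\Big)\right).
\end{align*}
The Gibbs variational principle states that
\begin{align*}
\cF(G)-\cF\Big(\frac\gamma2\|\cdot\|^2\Big)=\inf_\rho\Big\{\int\Big(G-\frac\gamma2\|w\|^2\Big)\d\rho+\frac1\beta D(\rho\|\pi_{\rm pr})\Big\}.
\end{align*}
For $G=G_0$ the right-hand side equals $\Psi_1(y)$. For $G=G_m$ it is at most $\Psi_{1/k}(y)$, by \eqref{eq:average}.
\end{proof}

\subsection{The characterization}\label{ssec:exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i). If (iii) fails, then some $F_\bz$ has a positive barrier by Lemma~\ref{lm:connected}, and Lemma~\ref{lm:barrier} shows that (i) fails. Lemmas~\ref{lm:connected} and \ref{lm:paths} show that (iii) implies (ii). It remains to compare (iii) and (iv).

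Assume (iv). By (H.1), $F_\bz(w)=J(\theta(w))+\frac\gamma2\|w\|^2$ for a convex function $J$. Let $S=\{F_\bz\le t\}$ be nonempty; it is compact. Its image $\theta(S)=\{J+\gamma\Omega\le t\}$ is convex by (H.2). The fibers of $\theta$ restricted to $S$ are connected by (H.3). Suppose that $S$ is the union of two disjoint nonempty compact sets. Each fiber then lies in one of them, so their images split $\theta(S)$ into two disjoint nonempty compact sets. This is impossible, and (iii) follows.

Assume (iii). Fix inputs $x_1,\ldots,x_m$ and a finitely supported $\rho$, and take $y=g_\rho$. Each $G_i$ is, up to a constant, a positive multiple of an empirical risk, so its barrier is zero. Letting $k\to\infty$ in Proposition~\ref{prop:relax}, we find that a minimizer $w_\gamma$ of $G_0$ satisfies
\begin{align*}
\frac1\gamma\|g(w_\gamma)-g_\rho\|_m^2+\|w_\gamma\|^2\le\int\|w\|^2\d\rho .
\end{align*}
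Let $\gamma\to0$. The points $w_\gamma$ are bounded, and any limit point $\bar w$ satisfies
\begin{align}\label{eq:exactconvex}
g(\bar w)=g_\rho,\qquad\|\bar w\|^2\le\int\|w\|^2\d\rho .
\end{align}
In particular, $g(\Reals^d)$ is convex. It has Hausdorff dimension at most $d$, because $g$ is locally Lipschitz. A convex set has nonempty interior in its affine hull, so this hull has dimension at most $d$.

This holds for every finite set of inputs. Hence the span of the functions $h(w,\cdot)-h(0,\cdot)$ has some dimension $q\le d$. If $q=0$, the model is trivially hidden convex. Otherwise choose inputs $x_1,\ldots,x_q$ such that evaluation at these points is a bijection from the span to $\Reals^q$. With these inputs, put $\theta(w):=g(w)-g(0)$, and let $\Phi_1,\ldots,\Phi_q$ be the basis of the span with $\Phi_i(x_j)=\1\{i=j\}$. Then (H.1) holds, and \eqref{eq:exactconvex} gives (H.2).

Finally, consider the sets
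\begin{align*}
\big\{w:\ \gamma^{-1}\|\theta(w)-v\|_q^2+\|w\|^2\le t^2\big\},\qquad\gamma>0 .
\end{align*}
They are sublevel sets of empirical risks, so each is compact, and connected or empty. As $\gamma\downarrow0$, they decrease to $\{\theta=v,\ \|w\|\le t\}$. A decreasing intersection of compact connected sets is connected, which proves (H.3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Convexity and nonnegativity give $t\ell'(t)\ge-\ell(0)$. Together with Euler's identity $\ave{w,\nabla h}=\nu h$, this shows that the new objectives are dissipative. The proofs of the three technical lemmas, and of the implication from (iv) to (iii), apply to them without change. It therefore suffices to show that (iii) for $\ell$ implies (iii) for the squared loss.

Fix $\gamma$ and a dataset $\bz$ with real labels. For small $t>0$, form a binary dataset in which each $x_i$ has frequency $1/n$ and carries the label $+1$ with rational conditional frequency $\frac12+tu_i(t)$. Choose $u_i(t)\to-y_i\ell''(0)/(2\ell'(0))$ as $t\to0$. Let $F^t$ be its objective with weight decay $\gamma\ell''(0)t^{2-2/\nu}$. By Taylor's formula,
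\begin{align*}
\frac{F^t(t^{1/\nu}w)-\ell(0)}{\ell''(0)t^2}=\frac1n\sum_i\ell_{i,t}(h(w,x_i))+\frac\gamma2\|w\|^2,
\end{align*}
where the convex functions $\ell_{i,t}(s)$ converge to $s^2/2-y_is$ locally uniformly. By convexity, they are bounded below uniformly for small $t$. The displayed objectives have no barrier, so any two given points are joined by nearly optimal paths that stay in a ball independent of $t$. On this ball the objectives converge uniformly to $F_\bz$ minus a constant. Hence $\Delta(F_\bz)=0$.
\end{proof}

\subsection{A nonasymptotic bound for nonlinear models}\label{ssec:volume}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Put $m:=2d$. Exponents written $O(1)$ depend only on $\nu$.

\emph{A large simplex.} We choose weights $w_1,\ldots,w_m$ of norm at most $\varrho$ and inputs $x_1,\ldots,x_m$ greedily, as in \citet{BMNP04}. Write $f_w:=h(w,\cdot)-h(0,\cdot)$. Suppose that $l<m$ pairs have been chosen and that the matrix $(f_{w_i}(x_j))_{i,j\le l}$ is invertible. Each $f_w$ has a unique interpolant at $x_1,\ldots,x_l$ in the span of $f_{w_1},\ldots,f_{w_l}$. By nonlinearity, there is $w_{l+1}$ for which the interpolation error exceeds $\eps$ at some point $x_{l+1}$. This error is the Schur complement in the enlarged matrix. After $m$ steps, the determinant therefore exceeds $\eps^m$ in absolute value. The simplex $\Sigma\subset\Reals^m$ with vertices $g(0),g(w_1),\ldots,g(w_m)$ satisfies
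\begin{align}\label{eq:volume}
{\rm vol}(\Sigma)\ge\eps^m/m!\ge(\eps/m)^m .
\end{align}

\emph{Parameters.} Put
\begin{align*}
L_1:=L(2+\varrho)^\nu,\qquad\tau:=\frac{\eps^2}{50m^2L_1(\varrho+1)},\qquad B:=\frac{m\gamma\varrho^2}{\tau}.
\end{align*}
Choose $\delta\in(0,\frac12]$, with $1/\delta\le M^{O(1)}$, such that
\begin{align}\label{eq:delta}
\delta+B\sqrt{2\delta}\le\gamma/2,\qquad\sqrt{2m\delta}\le\tau/2 .
\end{align}
Put $k:=\lceil1/\delta\rceil$, $Y_0:=k(B+2)$ and $\Delta:=\delta/(2m)$. We claim that some dataset $\bz$ of size $km$, with labels in $[-Y_0,Y_0]$, has $\Delta_0(F_\bz)>\Delta$. Suppose that there is none.

\emph{Every point of $\Sigma$ is nearly attained.} Let $R$ be the convex function on $\Reals^m$ whose epigraph is the closed convex hull of $\{(g(w),t):t\ge\frac\gamma2\|w\|^2\}$. It is nonnegative, its domain lies in $[-1,1]^m$, and $R\le\gamma\varrho^2/2$ on $\Sigma$. For $y\in[-B-1,B+1]^m$, the labels in \eqref{eq:newlabel} lie in $[-Y_0,Y_0]$. Since $V_\rho\le1$, Proposition~\ref{prop:relax} gives, after passing to the closure,
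\begin{align}\label{eq:envelope}
\min_w\Big\{\frac12\|g(w)-y\|_m^2+\frac\gamma2\|w\|^2\Big\}\le\frac12\|v-y\|_m^2+R(v)+\delta\qquad\text{for all }v\in\Reals^m.
\end{align}

Fix $u\in\Sigma$, and let $v$ minimize $R(v)+\frac Bm\sum_j|v_j-u_j|$. Comparing with the value at $u$, we get
\begin{align*}
R(v)\le\frac{\gamma\varrho^2}2,\qquad\|v-u\|_\infty\le\frac{m\gamma\varrho^2}{2B}=\frac\tau2 .
\end{align*}
By optimality, $R$ has a subgradient $\zeta$ at $v$, with respect to $\ave{\cdot,\cdot}_m$, such that $\|\zeta\|_\infty\le B$. Apply \eqref{eq:envelope} with $y=v+\zeta$, and let $w$ attain the minimum. Expanding the square gives
\begin{align}\label{eq:expanded}
\frac\gamma2\|w\|^2+\frac12\|g(w)-v\|_m^2\le R(v)+\ave{\zeta,g(w)-v}_m+\delta .
\end{align}
The right-hand side is at most $R(g(w))+\delta\le\frac\gamma2\|w\|^2+\delta$. Hence $\|g(w)-v\|_m\le\sqrt{2\delta}$. Substituting this into \eqref{eq:expanded} and using \eqref{eq:delta}, we conclude that
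\begin{align*}
\|w\|\le\varrho+1,\qquad\|g(w)-u\|_\infty\le\tau .
\end{align*}

\emph{Comparison of volumes.} The ball of radius $\varrho+1$ in $\Reals^d$ has a $(\tau/L_1)$-net with at most $(3L_1(\varrho+1)/\tau)^d$ points. By the previous step, the cubes of side $4\tau$ centered at their images cover $\Sigma$. With \eqref{eq:volume} and $m=2d$, this gives
\begin{align*}
\Big(\frac\eps m\Big)^{2d}\le\Big(\frac{3L_1(\varrho+1)}\tau\Big)^d(4\tau)^{2d},
\qquad\text{that is,}\qquad\eps^2\le48m^2L_1(\varrho+1)\tau .
\end{align*}
This contradicts the choice of $\tau$ and proves the claim.

\emph{Typical samples.} Let $P$ be the empirical distribution of the dataset $\bz$ from the claim. It has at most $km$ atoms. The empirical distribution of $\bZ\sim P^{\otimes n}$ is therefore within $\frac12\sqrt{km/n}$ of $P$ in expected total variation. The loss takes values in $[0,(Y_0+1)^2/2]$. So, for $n\ge M^{O(1)}$, Markov's inequality gives $\sup_w|F_\bZ-F_\bz|\le\Delta/4$ with probability at least $0.99$.

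On this event, put $t:=\min F_\bz+\Delta/4$. There are two minimizers of $F_\bz$ that belong to $\{F_\bZ\le t\}$ and to different components of $\{F_\bZ<t+\Delta/2\}$. Since $\min F_\bz\le F_\bz(0)\le M^{O(1)}$, the quantities $r$ and $\Lambda$ in Lemma~\ref{lm:barrier} are at most $M^{O(1)}$. That lemma gives
\begin{align*}
\log\lambda_\bZ\le-\frac{\beta\Delta}2+(d+2)\log\big(\beta M^{O(1)}\big)\le-\frac{\beta\Delta}4
\end{align*}
for all $\beta\ge M^{O(1)}$, as required.
\end{proof}

\subsection{Comparison with kernel methods}\label{ssec:kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Fix a measurable function $c:\sX\to[-Y,Y]$. Let $\bZ=((X_i,c(X_i)))_{i\le n}$, where the $X_i\sim P_X$ are independent. Then $\pi_\bZ\propto e^{-\beta U}\pi_0$, where
\begin{align*}
U(w):=\frac1n\sum_{i=1}^n\Big(\frac12h(w,X_i)^2-c(X_i)h(w,X_i)\Big)-\frac12\E h(w,X)^2 .
\end{align*}
The oscillation of $U$ is at most $3Y$, and $\E U(w)=-\ave{c,h(w,\cdot)}_{P_X}$. Put $I:=\int\|\nabla U\|^2\d\pi_0$ and $K[c]:=\E[c(X)K(X,X')c(X')]$, where $X,X'\sim P_X$ are independent. Splitting $\nabla U$ into its mean and its fluctuation gives
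\begin{align}\label{eq:fisher}
\E I\le K[c]+\frac{4Y^2L_0^2}n .
\end{align}

Let $r:=\d\pi_0/\d\pi_\bZ$ and $A:=\int\sqrt r\,\d\pi_\bZ\in[0,1]$. The Poincar\'e inequality for $\pi_\bZ$, applied to $\sqrt r$, gives $1-A^2\le\beta^2I/(4\lambda_*)$. Therefore
\begin{align*}
\pi_0(r>4)\le4\int(1-r^{-1/2})^2\,\d\pi_0=8(1-A)\le\frac{2\beta^2I}{\lambda_*}.
\end{align*}
Since $\log r\le3\beta Y$, it follows that $\int\log r\,\d\pi_0\le2+6Y\beta^3I/\lambda_*$. On the other hand, $D(\rho\|\pi_\bZ)\ge0$ gives $-\int\log r\,\d\rho\le D(\rho\|\pi_0)$. The function $\log r-\beta U$ is constant, so adding these two bounds yields
\begin{align*}
\int U\,\d\pi_0-\int U\,\d\rho\le\frac{D(\rho\|\pi_0)+2}\beta+\alpha I,\qquad\alpha:=\frac{6Y\beta^2}{\lambda_*}.
\end{align*}
Take expectations and use \eqref{eq:fisher}. For every $c$ with $|c|\le Y$, we obtain
\begin{align}\label{eq:dual}
\ave{c,h_\rho-h_0}_{P_X}-\alpha K[c]\le\frac{D(\rho\|\pi_0)+2}\beta+24Y^3\sigma .
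\end{align}

Define a bounded operator $S:L^2(\pi_0;\Reals^d)\to L^1(P_X)$ by $(Sv)(x):=\int\ave{v(w),\nabla h(w,x)}\,\pi_0(\d w)$. Then $\|Sv\|_K\le\|v\|$ and $\|S^*c\|^2=K[c]$. Fenchel--Rockafellar duality for continuous convex functions gives
\begin{align*}
\min_v\Big\{Y\|h_\rho-h_0-Sv\|_1+\frac{\|v\|^2}{4\alpha}\Big\}=\max_{|c|\le Y}\Big\{\ave{c,h_\rho-h_0}_{P_X}-\alpha\|S^*c\|^2\Big\}.
\end{align*}
Take $u=Sv$ for a minimizer $v$, and apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
For a data distribution with labels in $[-1,1]$, let $\rho:=\E\pi_\bZ$ be the law of the output of the Gibbs algorithm. The oscillation bound above gives $\d\pi_\bZ/\d\pi_0\le e^{3\beta}$. Hence $(D(\rho\|\pi_0)+2)/\beta\le5$.

(a) By Jensen's inequality, the risk of $h_\rho$ is at most the expected risk of the Gibbs algorithm. Theorem~\ref{thm:kernel} gives $u$ with
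\begin{align*}
\|h_\rho-h_0-u\|_1\le\frac{29}Y,\qquad\|u\|_K^2\le B^2:=\frac{696Y\beta^2}{\lambda_*}.
\end{align*}
Let $\ell(t)=t^2/2$ for $|t|\le2$, and $\ell(t)=2|t|-2$ otherwise. This loss is convex and $2$-Lipschitz. The estimator minimizes $\sum_i\ell(h_0(x_i)+u'(x_i)-y_i)$ over $\|u'\|_K\le B$, and then clips $h_0+u'$ to $[-1,1]$. The squared loss after clipping is at most the $\ell$-loss before clipping, and the two losses agree for $h_\rho$. The Rademacher complexity of the ball is at most $BL_0/\sqrt n=\sqrt{696Y\sigma}\le27/Y$. By symmetrization and contraction, the expected risk of the estimator exceeds the risk of $h_\rho$ by at most $2\cdot29/Y+4\cdot27/Y\le200/Y$.

(b) Let $\chi_S(x):=\prod_{i\in S}x_i$. Bessel's inequality gives $\sum_SK[\chi_S]\le L_0^2$ and $\sum_S\ave{h_0,\chi_S}_{P_X}^2\le1$. So some nonempty $S$ satisfies
\begin{align*}
K[\chi_S]\le2^{2-p}L_0^2,\qquad|\ave{h_0,\chi_S}_{P_X}|\le2^{1-p/2}\le\frac1{8p}.
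\end{align*}
Let $f_j$ be the neuron which indicates that at least $j$ coordinates in $S$ equal $-1$. Then $\chi_S=1+2\sum_{j=1}^{|S|}(-1)^jf_j$, so $|\ave{f_j,\chi_S}_{P_X}|\ge1/(2p)$ for some $j$. Take $\rho$ as above for the target $f_j$. By hypothesis, $|\ave{h_\rho-h_0,\chi_S}_{P_X}|\ge1/(8p)$. Inequality \eqref{eq:dual} with $c=\pm Y\chi_S$ now gives
\begin{align*}
6\le5+24Y^3\,\frac{\beta^2L_0^2}{\lambda_*}\Big(2^{-p}+\frac1n\Big),
\end{align*}
which proves (b).
\end{proof}

\section{Discussion and directions for future research}

\paragraph{Examples.} The proof of Theorem~\ref{thm:main} shows that $\theta(w)$ may always be taken to be the coordinates of $h(w,\cdot)-h(0,\cdot)$ in a basis of the span of these functions. This makes the criterion easy to apply.

For the quadratic network $h(W,x)=\|W^{\mathsf T}x\|^2$, with $W\in\Reals^{p\times r}$ and $x$ in the unit ball, we have $\theta(W)=WW^{\mathsf T}$. If $r<p$, the range of $\theta$ is not convex. If $r=p$, its generic fibers are disconnected. If $r>p$, the fibers are connected and $\Omega$ is half the trace on the positive semidefinite cone. So this model is hidden convex exactly when $r>p$.

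A nonzero model that is homogeneous of degree $\nu>2$ has $\Omega(tv)=t^{2/\nu}\Omega(v)$, and is never hidden convex. This covers ReLU networks without biases that have three or more layers, at every width.

Theorem~\ref{thm:nonlinear} applies to any network satisfying {\bf (A.3)} and {\bf (A.4)} that can compute the ramps $s\mapsto(s-t)_+$, $s,t\in[0,1]$, along a segment of inputs with weights of norm at most $\varrho$. To see this, take second differences of ramps at spacing $1/(2d+1)$ and multiply them by $2d+1$. This gives $2d$ functions whose values at the interior grid points form the identity matrix. An error of $\eps$ in each ramp changes each entry by at most $4(2d+1)\eps$. The matrix stays invertible for $\eps=1/(25d^2)$, so the network is $(\eps,\varrho)$-nonlinear.

\paragraph{The assumptions.} The input space may be finite. In that case Theorem~\ref{thm:main} describes an overparametrized model on a fixed set of training inputs, under all labelings and reweightings. The blank input in {\bf (A.4)} serves only to delete samples without changing the normalization of \eqref{eq:risk}; for networks without biases it is $x_0=0$.

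Some relation between the label range and the weight decay is necessary. For a bounded model with bounded first and second derivatives and fixed $Y$, a large enough $\gamma$ makes every $F_\bz$ convex in $w$. The curvature of the loss is also used in an essential way, and we make no claim about arbitrary objectives $f(w,z)$.

\paragraph{What remains open.} For hidden convex models, our bound $C\beta^{2d}$ is polynomial in $\beta$ but not in $d$. Linear models have $\lambda_*\ge\beta\gamma$. We have not determined which other parametrizations have a gap that is polynomial in both parameters.

Our lower bounds also do not show that SGLD fails on natural data. They show that, for a nonlinear model, a good spectral gap must come from properties of the data distribution. An account of feature learning by Langevin dynamics must therefore prove the gap for a restricted class of distributions, or else avoid global mixing.

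\appendix

\section{Proofs for Section~\ref{ssec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:connected}]
If $\{G\le t\}$ is connected, then for each $\eps>0$ it lies in one component of the open set $\{G<t+\eps\}$. This component is path connected. Taking $t=G(u)\vee G(v)$ shows that $\Delta(G)=0$.

Conversely, suppose that $\{G\le t\}$ is the union of two disjoint nonempty compact sets. Choose disjoint open neighborhoods of them. By compactness, the union of these neighborhoods contains $\{G\le t+\eps\}$ for some $\eps>0$. No path between the two sets stays in this union, so $\Delta(G)\ge\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:barrier}]
One of the two components, say $A$, has $\pi_\bz(A)\le\frac12$. It lies in the ball of radius $r$, because $F_\bz\ge\frac\gamma2\|w\|^2$. The function
\begin{align*}
\psi:=\1_A\cdot\min\{1,\ \beta(t+\Delta-F_\bz)\}
\end{align*}
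is Lipschitz, and $\Var_{\pi_\bz}(\psi)\ge\frac12\int\psi^2\d\pi_\bz$ by Cauchy--Schwarz. Its gradient has norm at most $\beta\Lambda$ and vanishes unless $F_\bz\ge t+\Delta-1/\beta$. Writing $v_d$ for the volume of the unit ball, we get
\begin{align*}
\int\|\nabla\psi\|^2e^{-\beta F_\bz}\d w\le(\beta\Lambda)^2e^{1-\beta(t+\Delta)}v_dr^d .
\end{align*}
The set $A$ contains a point where $F_\bz\le t$. On the ball of radius $1/(\beta\Lambda)$ about that point, $F_\bz\le t+1/\beta$ and $\psi=1$. Hence $\int\psi^2e^{-\beta F_\bz}\d w\ge e^{-\beta t-1}v_d(\beta\Lambda)^{-d}$. Taking the ratio proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:paths}]
Constants $C$ may depend on $h,d,\gamma,Y$, but not on $\bz$ or $\beta$. Write $F=F_\bz$ and $\pi=\pi_\bz$. Let $\psi$ be bounded and locally Lipschitz, with $\nabla\psi\in L^2(\pi)$.

We first reduce to a ball, following the Lyapunov method of \citet{BBCG08}. Apply the divergence theorem to $w\psi^2e^{-\beta F}$ on large balls. The boundary terms vanish in the limit. By {\bf (A.2)} and $\beta\ge1$,
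\begin{align*}
\int\psi^2\big(a\|w\|^2-b-d\big)\d\pi\le2\int|\psi|\,\|w\|\,\|\nabla\psi\|\,\d\pi\le\int\Big(\frac a2\psi^2\|w\|^2+\frac2a\|\nabla\psi\|^2\Big)\d\pi .
\end{align*}
Let $B_0$ be the ball $\{\|w\|^2\le2(b+d+1)/a\}$. It follows that
\begin{align}\label{eq:tail}
\int\psi^2\d\pi\le(b+d+1)\int_{B_0}\psi^2\d\pi+\frac2a\int\|\nabla\psi\|^2\d\pi .
\end{align}

By {\bf (A.1)}, the set $\{F\le\max_{B_0}F+1\}$ lies in a ball $B_1$ that does not depend on $\bz$. Tile $\Reals^d$ by closed cubes of side $1/\beta$. At most $N\le C\beta^d$ of them meet $B_1$. For such a cube $Q$, let $3Q$ be the concentric cube with three times the side, and let $\psi_Q$ be the Lebesgue average of $\psi$ over $Q$. The oscillation of $\beta F$ on $3Q$ is at most $C$. If $Q'$ touches $Q$, the Poincar\'e inequality for Lebesgue measure on $3Q$ gives
\begin{align}\label{eq:cube}
\int_Q(\psi-\psi_Q)^2\d w+\beta^{-d}(\psi_Q-\psi_{Q'})^2\le C\int_{3Q}\|\nabla\psi\|^2\d w .
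\end{align}

Let $Q_*$ contain a global minimizer of $F$, and let $Q_0$ contain a point $u\in B_0$. Since $\Delta(F)=0$, there is a path from $u$ to that minimizer on which $F\le F(u)+1/\beta$. Among the cubes that it meets, we can find a chain $Q_0,Q_1,\ldots,Q_l=Q_*$ of distinct cubes, each touching the next, with $l<N$. On every $3Q_j$, the density of $\pi$ is at least $1/C$ times its maximum on $Q_0$. The cubes $3Q_j$ have bounded overlap. By \eqref{eq:cube} and Cauchy--Schwarz,
\begin{align*}
\int_{Q_0}(\psi-\psi_{Q_*})^2\d\pi\le CN\int\|\nabla\psi\|^2\d\pi .
\end{align*}
Sum over the at most $N$ cubes $Q_0$ that meet $B_0$, and apply \eqref{eq:tail} to $\psi-\psi_{Q_*}$. This gives $\Var_\pi(\psi)\le C\beta^{2d}\int\|\nabla\psi\|^2\d\pi$.
\end{proof}

\end{document}
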